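\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ts}{\theta^\star}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{\bf Learning under User Choice without Accurate Peers:\\ Sharp Limits of Offline Probing and Optimal Online Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that trains only on the users who choose it can become arbitrarily bad for everyone else. Narang, Dean, Ratliff and Fazel showed that probing peer models limits the damage. If the peers' pseudo-labels have mean squared error $B$, a learner with probing weight $p$ reaches full-population risk $O((1+1/p)\epsilon+B)$, where $\epsilon$ is the optimal risk. We first determine the exact worst-case limiting risk of their algorithm, and reduce its probing budget from order $\epsilon^{-4}$ to order $\epsilon^{-1}\log(1/\epsilon)$, which is optimal up to the logarithm. We then remove the accuracy assumption, along with the constant factor, by probing online. If all learners probe the market average, they all converge almost surely to the population optimum, however users choose. If just one learner probes, it can still reach the optimum against arbitrary peers, provided that a positive fraction of users choose by quality. It does so by occasionally deploying a randomly perturbed copy of a peer, which turns user choice into a source of unbiased gradients. For squared loss we prove that the resulting rate is minimax optimal in the horizon, the dimension, the number of learners and the strength of user loyalty.
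\end{abstract}

\section{Introduction}

When several prediction services compete, the training data of each one is selected by its customers. A service improves on the people it already attracts and learns nothing about the others. Narang, Dean, Ratliff and Fazel \cite{NDRF} call this the overspecialization trap. They show that it can leave a learner with arbitrarily large population risk even when the best model has small risk $\epsilon$.

Their remedy, MSGD-P, adds to the learner's organic data a set of $n$ covariates labeled by a snapshot of its peers. Their main guarantee assumes that these pseudo-labels have mean squared error at most $B$. With probing weight $p$ and ridge parameter $\lambda$, its explicit form says that, with high probability, every stationary point satisfies
\begin{equation}\label{eq:old}
\Risk(\tilde\theta_i)\le 6B+\Bigl(4+\frac2p\Bigr)\epsilon+\lambda\|\ts\|^2+O\Bigl(\frac{1}{\lambda\sqrt n}\Bigr).
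\end{equation}
This bound never approaches $\epsilon$. The known ways to make $B$ small also require a good model to be present in the market already, or the learner to know which platform each user prefers. In a market of specialists, neither need be true. We ask how much of \eqref{eq:old} is intrinsic to the algorithm, and whether accurate peers are needed at all.

\medskip
\noindent\textbf{Our Contributions.} We work in the market of \cite{NDRF}, with $m$ learners and users who follow an inherent preference with probability $\tau$.
\begin{enumerate}
\item \textbf{The Exact Limits of Offline Probing:} For the unchanged algorithm, we replace the first two terms of \eqref{eq:old} by the exact worst case, and the sampling term by $\widetilde O(1/(\lambda n))$ (Theorems~\ref{thm:offline} and~\ref{thm:tight}). Under preference-aware probing, the limiting guarantee improves from $(10+2/p)\epsilon$ to $(1+\frac{1}{4p(p+1)})\epsilon$, which is attained.

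\item \textbf{Convergence of Mutual Probing:} If all learners probe the current market average, every model converges almost surely to $\ts$, and averaged iterates have expected risk $\epsilon+O(T^{-1/2})$ (Theorem~\ref{thm:mutual}). Nothing is assumed about initial quality, user behavior or boundedness of the iterates. For this protocol, the result answers the question in \cite{NDRF} of whether online probing converges and can outperform offline probing.

\item \textbf{Unilateral Recovery:} For every $\tau<1$, a single learner can converge to $\ts$ whatever its peers do (Theorem~\ref{thm:imit}). It uses peer models to attract users, and trains only on true labels.

\item \textbf{Minimax Optimality:} For squared loss in dimension $d$, with unit bounds on the data and on $\ts$, the best excess risk a single learner can guarantee after $n$ rounds is
\[
\Theta\Bigl(\min\Bigl\{1,\ \frac dN,\ \frac1{\sqrt N}\Bigr\}\Bigr),
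\qquad N=\frac{(1-\tau)^2\,n}{4(m-1)}
\]
(Corollary~\ref{cor:rate} and Theorem~\ref{thm:lower}). In particular, the condition $\tau<1$ is necessary.
\end{enumerate}

\section{Related Work}

Our results draw on three literatures: learning under user choice, distillation among peers, and least squares under reweighting.

\paragraph{Learning under User Choice.}
Ginart et al.\ \cite{Ginart} and Dean et al.\ \cite{Dean} study how competition produces specialization, and Su and Dean \cite{Su} introduce the streaming dynamics. The closest work is \cite{NDRF}. The market model, the full-population objective and the idea of probing are theirs, and we know of no earlier improvement of \eqref{eq:old}. Standing next to a rival in order to take its customers goes back to Hotelling \cite{Hotelling}, and Ben-Porat and Tennenholtz \cite{BT} study regression aimed at winning users from a rival. There the goal is market share. We use the same move to design a sample whose law does not depend on the rivals.

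\paragraph{Distillation and Consensus.}
Our mutual probing update is a form of codistillation \cite{Anil}. Combining local gradients with a pull toward agreement is classical \cite{NO}, as is running the two on different time scales \cite{KM}. Consensus through predictions is studied in \cite{Taya,Fan,Fang}. Those analyses attach a data source to each agent, whereas here each example is routed according to its label and the current models. Our contribution in this part is a guarantee that holds for all such routings. The proof uses the self-bounding property of smooth losses, as in \cite{SST}.

\paragraph{Reweighted Least Squares.}
Our finite-sample analysis follows the effective-dimension approach to ridge regression \cite{HKZ}. The ratio $1+\frac1{4p(p+1)}$ is the classical Kantorovich constant for weights in $[p,p+1]$. Our signed weights are a variant of inverse propensity weighting \cite{HT}. With $N$ ordinary samples, the rate $\min\{1,d/N,N^{-1/2}\}$ is known from Shamir \cite{Shamir}. What we identify is the number of ordinary samples that a competitive market is worth.

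\section{Problem Setting}

\subsection{Users and Learners}

Users $z=(x,y)$ are drawn from $\cP$, with covariates $x\in\R^d$, marginal $\cP_X$, and $\Sigma=\E[xx^\top]$. There are $m\ge2$ learners. A model $\theta\in\R^{C\times d}$ outputs the score $\theta x$. Norms of models are Frobenius norms.

For regression, $C=1$, we identify $\theta$ with a vector, and $\ell(z;\theta)=(y-x^\top\theta)^2$. For classification, $\ell(z;\theta)=-\log\operatorname{softmax}(\theta x)_y$. Adding a common vector to all rows does not change a classifier, so we represent each by the matrix whose rows sum to zero. Its scores are then its centered log-probabilities.

Each learner wants to minimize $\Risk(\theta)=\E_{\cP}[\ell(z;\theta)]$.

\begin{assumption}\label{ass:bounded}
Almost surely $\|x\|\le R$, and $|y|\le Y_{\max}$ in regression. The risk $\Risk$ has a minimizer $\ts$.
\end{assumption}

This assumption is in force throughout. We write $\epsilon=\Risk(\ts)$ and $\Exc(\theta)=\Risk(\theta)-\epsilon$. Only our statements of almost sure convergence use the next condition.

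\begin{assumption}\label{ass:steps}
The minimizer $\ts$ is unique. The step sizes are deterministic and positive, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.
\end{assumption}

Uniqueness holds whenever $\Sigma$ is nonsingular, for instance when $x$ has a density.

\subsection{Platform Choice and Dynamics}

In round $t$ every learner deploys a model, and a fresh user $z^t\sim\cP$ arrives. With probability $\tau$, independently of everything else, the user is \emph{loyal} and goes to $\pi(z^t)$, where $\pi$ is a fixed preference function. Otherwise the user picks a deployed model of least loss, with ties broken by any fixed rule. Only the chosen learner $M^t$ sees $z^t$, and it is not told why it was chosen.

\subsection{Offline Probing}

In MSGD-P, learner $i$ draws $x_1,\dots,x_n$ independently from $\cP_X$. It labels them with $\tilde y_q=\tilde y(x_q)$, where $\tilde y(x)$ is the median prediction of the initial models $\theta_j^0$ over a set $T_i(x)\subseteq[m]$. It then combines organic gradient steps with ridge-regularized steps, of weight $p$, on these data.

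For squared loss, the model $\tilde\theta_i$ at any stationary point solves
\begin{equation}\label{eq:stat}
\frac1p\,\E\bigl[w(z)\,x(x^\top\theta-y)\bigr]+\frac1n\sum_{q=1}^n\omega_q\,x_q(x_q^\top\theta-\tilde y_q)+\frac\lambda2\,\theta=0 .
\end{equation}
Here $w(z)\in[0,1]$ is the probability that $z$ chooses $i$ at that point, and $\omega_q=1$. Other weights $\omega_q$ will appear in Section~\ref{sec:rates}. The accurate probing assumption of \cite{NDRF} is $\E[(\tilde y-y)^2]\le B$.

\section{The Exact Limits of Offline Probing}\label{sec:offline}

This section concerns MSGD-P with squared loss. Proofs are in Appendix~\ref{app:offline}.

\subsection{Which Pseudo-Label Errors Matter?}

In the limit of many probes, a linear student inherits only the part of its teacher's error that correlates with the features.

\begin{definition}[Projected bias]
The projected bias $b$ is the least number such that
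\[
\bigl(\E[(\tilde y-y)\,x^\top\Delta]\bigr)^2\le b\,\Delta^\top\Sigma\Delta\qquad\text{for all }\Delta\in\R^d,\qquad b\ge0 .
\]
\end{definition}

By Cauchy--Schwarz, $b\le B$. In the scenarios of \cite{NDRF}, the noise level $\epsilon$ drops out of $b$.

\begin{lemma}\label{lem:scenarios}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \textbf{Majority-good and partial knowledge.} If more than half of the consulted models are within distance $r$ of $\ts$, then $b\le R^2r^2$.
\item \textbf{Market-leader.} If one model of risk at most $\xi$ is consulted, then $b\le\xi-\epsilon$.
\item \textbf{Preference-aware.} If $\pi$ is a function of $x$, $T_i(x)=\{\pi(x)\}$, and each $\theta_j^0$ minimizes the risk on $\{\pi=j\}$, then $b=0$.
\end{enumerate}
\end{lemma}

\subsection{Performance Guarantees}

The worst case is described by the function
\begin{equation}\label{eq:Psi}
\Psi_p(\epsilon,b)=\frac{(2p+1)\sqrt b+\sqrt{b+(1+1/p)\epsilon}}{2(p+1)}\ \le\ \sqrt b+\frac{\sqrt\epsilon}{2\sqrt{p(p+1)}},
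\end{equation}
with $\Psi_\infty(\epsilon,b)=\sqrt b$. For $\lambda>0$ and $\kappa\in(0,1)$, set
\[
K=1+\frac{2R^2}{\lambda},\qquad
d_\lambda=\tr\Bigl[\Sigma\bigl(\Sigma+\tfrac\lambda2I\bigr)^{-1}\Bigr]\le\min\{d,K-1\},\qquad
L=\log\frac{8(1+d_\lambda)}{\kappa}.
\]

\begin{theorem}\label{thm:offline}
Let $Q=R(\|\ts\|+\max_j\|\theta_j^0\|)$, $n\ge16KL$ and $\rho=2\sqrt{KL/n}$. With probability at least $1-\kappa$, for every $p>0$ and every stationary point of MSGD-P, probing learner $i$ satisfies
\[
\sqrt{\Exc(\tilde\theta_i)}\le\frac1{1-\rho}\Bigl(\Psi_p(\epsilon,b)+\sqrt{\lambda/2}\,\|\ts\|+\rho(\sqrt B+\sqrt\epsilon)+Q\sqrt{L/n}\Bigr).
\]
In particular, with an absolute implied constant,
\[
\Risk(\tilde\theta_i)\le\epsilon+O\Bigl(b+\frac{\epsilon}{p(p+1)}+\lambda\|\ts\|^2+\frac{(K(B+\epsilon)+Q^2)L}{n}\Bigr).
\]
\end{theorem}

Compared with \eqref{eq:old}, the leading coefficient of $\epsilon$ is one, $b$ replaces $B$, the cost of user selection decays as $p^{-2}$, and the sampling error decays as $1/n$. The next conclusion is that of Corollary~1 in \cite{NDRF}, where it is proved with order $\epsilon^{-4}$ probes.

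\begin{corollary}\label{cor:budget}
Let $\lambda=\epsilon/\|\ts\|^2\in(0,\infty)$ and $K_0=1+2Q^2/\epsilon$. If $n\ge16K_0\log(8K_0/\kappa)$, then with probability at least $1-\kappa$ every stationary point satisfies $\Risk(\tilde\theta_i)=O((1+1/p)\epsilon+B)$.
\end{corollary}

\subsection{Tightness}

\begin{theorem}\label{thm:tight}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Fix $p,\epsilon>0$, $b\ge0$ and $\tau\in[0,1]$. There is an instance with optimal risk $\epsilon$, projected bias $b$ and $B=b$, on which almost surely MSGD-P has stationary points with $\Exc(\tilde\theta_1)\to\Psi_p(\epsilon,b)^2$ as $n\to\infty$ and $\lambda\to0$. For $\tau=1$ the stationary point is unique.
\item For every $n$ and $\epsilon\in(0,1]$, there is an instance with $R=\|\ts\|=1$, $Q=2$ and $B=\epsilon$, on which $\Exc(\tilde\theta_1)\ge1/(4n)$ at every stationary point, for all $p,\lambda>0$.
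\end{enumerate}
\end{theorem}

By (i), $\epsilon+\Psi_p(\epsilon,B)^2$ is the best limiting guarantee that follows from accurate probing. By (ii), for fixed $p$ the dimension-free budget in Corollary~\ref{cor:budget} is optimal up to its logarithm. Since $\Psi_p(\epsilon,B)^2\ge B$ for every $p$, removing the accuracy assumption requires a different algorithm.

\section{Eliminating Overspecialization through Online Probing}

We now let learners query their peers' current models. From here on, no peer is assumed to be accurate and no learner knows $\pi$.

\subsection{Mutual Probing}

Algorithm~\ref{alg:mutual} uses fresh pseudo-labels, aggregates them by the mean, and keeps the probing step size constant. For regression, the last choice corresponds to the growing weight $p_t=1/(4R^2\eta_t)$.

\begin{algorithm}[ht]
\caption{Mutual Online Probing}\label{alg:mutual}
\begin{algorithmic}[1]
\For{$t=0,1,2,\dots$}
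\State User $z^t\sim\cP$ selects learner $M^t$
\For{every $i\in[m]$, in parallel}
\State Draw $\tilde x\sim\cP_X$ and query the mean score $\tilde y=\frac1m\sum_{j=1}^m\theta_j^t\tilde x$
\State $\theta_i^{t+1}\gets\theta_i^t-\eta_t\one\{M^t=i\}\nabla\ell(z^t;\theta_i^t)-\frac1{2R^2}(\theta_i^t\tilde x-\tilde y)\tilde x^\top$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mutual}
Consider either loss, and let $M^t$ be an arbitrary, possibly randomized, function of $z^t$ and the history. Put $V_0=\sum_j\|\theta_j^0-\ts\|^2$.
\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{ass:steps}, $\theta_i^t\to\ts$ almost surely for every $i\in[m]$.
\item With the constant step $\eta=\min\{1/(24R^2),\sqrt{V_0/(24R^2\epsilon T)}\}$, every learner satisfies
\[
\E\,\Risk\Bigl(\frac1T\sum_{t<T}\theta_i^t\Bigr)\le\epsilon+10R\sqrt{\frac{\epsilon V_0}{T}}+\frac{24R^2V_0}{T}.
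\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:mutual}. Every user chooses someone, so the market as a whole observes $\cP$ without selection. Probing keeps the models close together, and its expected updates sum to zero across learners.

\begin{remark}[The mean matters]
Let $x\equiv1$ and $\tau=1$, and let three learners serve groups with labels $0,\Gamma,2\Gamma$. Under median aggregation, the middle learner receives no probing gradient. For every probing weight, the expected dynamics therefore have a rest point with $\theta_2=\Gamma$. As the last two groups shrink, $\epsilon\to0$ while $\Risk(\theta_2)\to\Gamma^2$.
\end{remark}

\subsection{Unilateral Probing by Imitation}

Theorem~\ref{thm:mutual} needs every learner to take part. Suppose now that learner $i$ acts alone. Its peers may deploy any models that depend on the past. For example, they may be frozen, run MSGD-P, or act adversarially.

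Algorithm~\ref{alg:imit} deploys a perturbed copy of a random peer in selected rounds $t_1<t_2<\cdots$. This schedule is fixed in advance and may be arbitrarily sparse. We write $z_q=(x_q,y_q)$ for the user in round $t_q$. Querying a peer at $d$ linearly independent covariates yields an exact copy, but we allow a copying error $\varsigma_q\ge0$.

\begin{algorithm}[ht]
\caption{Probing by Imitation, for learner $i$}\label{alg:imit}
\begin{algorithmic}[1]
\Require Initial model $\vartheta_1$; deterministic steps $\eta_q$, radii $\delta_q>0$ and tolerances $\varsigma_q\ge0$
\For{$q=1,2,\dots$}
\State Deploy $\vartheta_q$ until round $t_q$ begins
\State Probe to obtain copies $c_j$ with $\|c_j-\theta_j^{t_q}\|\le\varsigma_q$ for all $j\ne i$
\State Draw $J$ uniformly from $[m]\setminus\{i\}$ and $v$ uniformly from the unit sphere of $\R^{C\times d}$
\State Deploy $c_J+\delta_qv$ in round $t_q$, and set $s_q\gets0$
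\If{$z_q$ selects $i$, and $J$ is the smallest index minimizing $\ell(z_q;c_j)$ over $j\ne i$}
\State $s_q\gets\sign\bigl(-\langle\nabla\ell(z_q;c_J),v\rangle\bigr)$
\EndIf
\State $\vartheta_{q+1}\gets\vartheta_q-\eta_qs_q\nabla\ell(z_q;\vartheta_q)$ \Comment{no change if $s_q=0$}
\EndFor
\end{algorithmic}
\end{algorithm}

The learner copies a given user's best peer with probability $1/(m-1)$, and the perturbation then helps that user with probability $1/2$. So every quality-driven user is counted with the same probability. Loyal users arrive whether the perturbation helps or hurts. They are counted equally often with each sign, and cancel in expectation.

A user who is served perfectly cannot be won over, so we need such users to be rare.

\begin{assumption}\label{ass:anti}
Almost surely $x\ne0$. In regression, there is $\varphi<\infty$ with $\Pr(|y-x^\top\theta|\le a)\le\varphi a$ for all $\theta$ and all $a>0$. In classification we set $\varphi=0$.
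\end{assumption}

This holds whenever $\cP$ has a bounded density, and so covers the continuous, compactly supported densities assumed in \cite{NDRF}. Define
\[
c_0=\frac{1-\tau}{2(m-1)},\qquad
\gamma_q=\sqrt{Cd}\,\Bigl(\frac{2\varsigma_q}{\delta_q}+R\delta_q\Bigr)+(m-1)\varphi R\delta_q .
\]

\begin{lemma}[Decoupling]\label{lem:decouple}
Let Assumption~\ref{ass:anti} hold. There are variables $s_q^\circ\in\{-1,0,1\}$ such that, conditionally on the history $\cF_q$ preceding the random draws of round $t_q$:
\begin{enumerate}[label=(\roman*)]
\item The law of $(z_q,s_q^\circ)$ depends only on $\cP,\pi,\tau$ and $m$. It satisfies $z_q\sim\cP$,
\[
\E[s_q^\circ\mid z_q]=c_0,\qquad\text{and}\qquad \E[\,|s_q^\circ|\mid z_q]\le\frac1{m-1}.
\]
\item The probability that $s_q\ne s_q^\circ$ is at most $\gamma_q$.
\end{enumerate}
The pairs $(z_q,s_q^\circ)$ are i.i.d.
\end{lemma}

With exact copies, shrinking $\delta_q$ makes $\gamma_q$ as small as we like, at no cost in variance. The lemma thus removes the peers from the learner's problem. It is proved in Appendix~\ref{app:imit}, together with the upper bounds below.

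\subsection{Convergence}

\begin{theorem}\label{thm:imit}
Consider either loss. Let Assumptions~\ref{ass:steps} and~\ref{ass:anti} hold, with $\tau<1$ and $\sum_q\eta_q\gamma_q<\infty$. Then, for arbitrary peers, $\vartheta_q\to\ts$ almost surely.
\end{theorem}

Exact copies with $\delta_q=\eta_q$ satisfy the hypothesis, and need no knowledge of $\tau$ or $\varphi$. If the schedule has density zero, the learner serves its own model in all but a vanishing fraction of rounds. If several learners imitate on disjoint schedules, the theorem applies to each of them.

\subsection{Performance Guarantees}\label{sec:rates}

For squared loss, we use the records of $n$ imitation rounds as the probing dataset. That is, we take $\tilde y_q=y_q$ and $\omega_q=s_q/c_0$ in \eqref{eq:stat}. Unobserved users have weight zero. The case $p=\infty$ is a ridge regression with signed weights, which does not involve $w$. The effective sample size is
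\[
N=(m-1)c_0^2\,n=\frac{(1-\tau)^2\,n}{4(m-1)}.
\]

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ass:anti} hold and $N\ge16KL$. For arbitrary peers, with probability at least $1-\kappa-\sum_{q\le n}\gamma_q$, the following holds for all $p\in(0,\infty]$ and all $w$ with values in $[0,1]$. Every solution $\hat\theta$ of \eqref{eq:stat} satisfies
\[
\Risk(\hat\theta)\le\epsilon+\frac{3\epsilon}{p(p+1)}+6\lambda\|\ts\|^2+27\bigl(Y_{\max}+R\|\ts\|\bigr)^2\,\frac{(1+d_\lambda)\log(4/\kappa)}{N}.
\]
On the same event, the solution for $p=\infty$ exists and is unique.
\end{theorem}

Unlike \eqref{eq:old}, this bound involves neither the accuracy nor the norms of the peer models.

\begin{corollary}\label{cor:rate}
Let Assumption~\ref{ass:anti} hold, with $R=Y_{\max}=1$ and $\|\ts\|\le1$. Use exact copies, and radii small enough that $\sum_{q\le n}\gamma_q\le\kappa$. After $n$ imitation rounds the learner can output $\hat\theta$ such that, with probability at least $1-2\kappa$,
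\[
\Exc(\hat\theta)=O\Bigl(\min\Bigl\{1,\ \frac{d\log(4/\kappa)}N,\ \sqrt{\frac{\log(4/\kappa)}N}\Bigr\}\Bigr),
\]
with an absolute implied constant.
\end{corollary}

For constant $\kappa$, no other use of $n$ rounds does better, even with unlimited probing.

\begin{theorem}\label{thm:lower}
Fix $d,n\ge1$, $m\ge2$ and $\tau\in[0,1]$. Consider any learner that knows $\tau$, $\cP_X$ and all peer parameters, deploys models adaptively for $n$ rounds, and outputs $\hat\theta\in\R^d$. There is a regression instance with frozen peers, $R=Y_{\max}=1$, $\|\ts\|\le1$ and $\varphi=3/2$, on which, with probability at least $1/4$,
\[
\Exc(\hat\theta)\ge2^{-14}\min\Bigl\{1,\ \frac dN,\ \frac1{\sqrt N}\Bigr\}.
\]
For $\tau=1$ the minimum is read as $1$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The factor $m-1$ in $N$ arises because evenly spaced peers confine any deployed model to a narrow band of labels. One factor $1-\tau$ counts the informative users. The other arises because they cannot be told apart from loyal ones.

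\section{Discussion}

Offline probing passes the projected bias of the teachers on to the student, and $\Psi_p$ gives the exact worst-case cost. With access to current models, peer accuracy is unnecessary. The market can reach the optimum jointly under any choice rule, and a single learner can guarantee it exactly when $\tau<1$.

\paragraph{User Choice Models.}
Mutual probing covers logit choice and preferences that change over time. Imitation relies on quality-driven users responding to small differences in loss. Its optimal rate under noisy choice is open.

\paragraph{Scope of the Lower Bounds.}
Our optimality results concern squared loss. Theorem~\ref{thm:lower} is a worst case over peers, and peers known to follow a particular update rule may reveal more. We do not claim that the dependence on $m$ in Theorem~\ref{thm:mutual}, through $V_0$, is optimal.

\appendix

\section{Preliminary Results}

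We use three published results.

\begin{lemma}[{\cite[Theorem 7.7.1]{Tropp}}]\label{lem:matrix}
Let $X_1,\dots,X_n$ be independent, centered, symmetric random matrices with $\lambda_{\max}(X_q)\le a$ and $\sum_q\E X_q^2\preceq W$. Put $\sigma^2=\lambda_{\max}(W)>0$. For $t\ge\sigma+a/3$,
\[
\Pr\Bigl(\lambda_{\max}\Bigl(\sum_qX_q\Bigr)\ge t\Bigr)\le\frac{4\tr W}{\sigma^2}\exp\Bigl(-\frac{t^2/2}{\sigma^2+at/3}\Bigr).
\]
\end{lemma}

\begin{lemma}[{\cite[Lemma 2]{SZ}}]\label{lem:vector}
Let $G_1,\dots,G_n$ be i.i.d.\ in a Hilbert space, with $\|G_q\|\le a$ and $\E\|G_q\|^2\le\sigma^2$. With probability at least $1-\delta$,
\[
\Bigl\|\frac1n\sum_qG_q-\E G_1\Bigr\|\le\frac{2a\log(2/\delta)}n+\sqrt{\frac{2\sigma^2\log(2/\delta)}n}.
\]
\end{lemma}

\begin{lemma}[\cite{RS}]\label{lem:RS}
Let $V_t,U_t\ge0$ be adapted, and let $a_t\ge0$ be deterministic and summable. If $\E[V_{t+1}\mid\cF_t]\le V_t-U_t+a_t(1+V_t)$, then almost surely $V_t$ has a finite limit and $\sum_tU_t<\infty$.
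\end{lemma}

\section{Offline Probing: Proofs}\label{app:offline}

For squared loss, $\E[x(y-x^\top\ts)]=0$, and therefore $\Exc(\ts+\Delta)=\Delta^\top\Sigma\Delta$. Throughout this section, $\mu=\lambda/2$, $H=\Sigma+\mu I$ and $\iota=\log(4/\kappa)\le L$.

\subsection{Proof of Lemma~\ref{lem:scenarios}}

We have $\E[(\tilde y-y)x]=\E[(\tilde y-x^\top\ts)x]$, so $b\le\E(\tilde y-x^\top\ts)^2$. In (i), more than half of the predictions are within $Rr$ of $x^\top\ts$, and hence so is their median. In (ii), $\E(\tilde y-x^\top\ts)^2$ is the leader's excess risk. In (iii), the normal equations of the specialists give
\[
\E[(\tilde y-y)x]=\sum_j\E\bigl[\one\{\pi(x)=j\}(x^\top\theta_j^0-y)x\bigr]=0.
\]
\qed

\subsection{A Bound for Weighted Probing Data}

The following lemma yields both Theorem~\ref{thm:offline} and Theorem~\ref{thm:rate}. The weights may be negative.

\begin{lemma}\label{lem:master}
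Let $(z_q,\omega_q)_{q\le n}$ be i.i.d.\ copies of $(z,\omega)$, where $z\sim\cP$, $\E[\omega\mid z]=1$, $\E[\omega^2\mid z]\le\nu$ and $|\omega|\le\nu$. Let $\tilde y$ be a function of $z$ with projected bias $b$. Suppose $e=\tilde y-x^\top\ts$ satisfies $|e|\le Q$, and put $\mathsf V=\E[e^2x^\top H^{-1}x]$. Let $N=n/\nu\ge16KL$ and $\rho=2\sqrt{KL/N}$.

With probability at least $1-\kappa$, for all $p\in(0,\infty]$ and all $w$ with values in $[0,1]$, every solution $\theta$ of \eqref{eq:stat} satisfies
\[
(1-\rho)\sqrt{\Exc(\theta)}\le\Psi_p(\epsilon,b)+\sqrt\mu\,\|\ts\|+\zeta,
\qquad\zeta=\bigl(Q/2+\sqrt{2\mathsf V}\bigr)\sqrt{\iota/N}.
\]
On the same event, the solution for $p=\infty$ exists and is unique.
\end{lemma}

\begin{proof}
Let $\hat\Sigma=\frac1n\sum_q\omega_qx_qx_q^\top$, $\hat g=\frac1n\sum_q\omega_qe_qx_q$ and $g=\E[ex]$. Put $\xi_q=H^{-1/2}x_q$ and $A=\E[\xi_q\xi_q^\top]$. Then $\|\xi_q\|^2\le K-1$, $A\preceq I$ and $\tr A=d_\lambda$. Note also that $\nu\ge1$, $L\geq 1$ and $\rho\le1/2$.

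\medskip\noindent\emph{Step 1: the design.}
The matrices $X_q=(A-\omega_q\xi_q\xi_q^\top)/n$ are centered, and $\lambda_{\max}(X_q)\le(1+\nu(K-1))/n\le K/N$. Moreover,
\[
\sum_q\E X_q^2\preceq\frac1n\E\bigl[\omega_1^2\|\xi_1\|^2\xi_1\xi_1^\top\bigr]\preceq\frac KNA\preceq\frac KNA',
\]
where $A'$ is $A$ with one largest eigenvalue raised to $1$. Thus $\tr A'\le1+d_\lambda$. Apply Lemma~\ref{lem:matrix} with $a=\sigma^2=K/N\le1$ and $t=\rho\ge2\sigma$. The failure probability is at most
\[
4(1+d_\lambda)\exp\Bigl(-\frac{2L}{1+\rho/3}\Bigr)\le\frac\kappa2 .
\]
Outside this event,
\begin{equation}\label{eq:design}
\hat\Sigma+\mu I\succeq(1-\rho)H.
\end{equation}
This gives existence and uniqueness for $p=\infty$.

\medskip\noindent\emph{Step 2: the labels.}
The vectors $G_q=\omega_qe_q\xi_q$ satisfy $\|G_q\|\le\nu Q\sqrt K$ and $\E\|G_q\|^2\le\nu\mathsf V$. By Lemma~\ref{lem:vector}, with probability at least $1-\kappa/2$,
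\begin{equation}\label{eq:labels}
\|H^{-1/2}(\hat g-g)\|\le\frac{2Q\sqrt K\,\iota}{N}+\sqrt{\frac{2\mathsf V\iota}N}\le\zeta,
\end{equation}
because $2\sqrt{K\iota/N}\le\rho\le1/2$. The rest of the proof is deterministic, given \eqref{eq:design} and \eqref{eq:labels}.

\medskip\noindent\emph{Step 3: user selection.}
Put $\Delta=\theta-\ts$, $u=x^\top\Delta$ and $r=y-x^\top\ts$. Let $s=\sqrt{\Exc(\theta)}$ and $S=\sqrt{\Delta^\top H\Delta}\ge s$. Define $\psi(t)=\sqrt{\epsilon+t^2}-t$. Since $\E[ur]=0$, we have $\E[u(r-u)]=-s^2$ and $\E(r-u)^2=\epsilon+s^2$. Hence, by Cauchy--Schwarz,
\begin{equation}\label{eq:selection}
\E[w\,u(r-u)]\le\E\bigl[(u(r-u))_+\bigr]=\tfrac12\bigl(\E|u(r-u)|-s^2\bigr)\le\tfrac12s\psi(s)\le\tfrac12S\psi(S).
\end{equation}
The last step holds because $t\psi(t)=\epsilon/(1+\sqrt{1+\epsilon/t^2})$ is nondecreasing in $t>0$.

\medskip\noindent\emph{Step 4: conclusion.}
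The inner product of \eqref{eq:stat} with $\Delta$ gives
\[
\Delta^\top(\hat\Sigma+\mu I)\Delta=\frac1p\E[w\,u(r-u)]+\Delta^\top g+\Delta^\top(\hat g-g)-\mu\Delta^\top\ts .
\]
Here $\Delta^\top g=\E[u(\tilde y-y)]\le\sqrt b\,S$ and $\mu|\Delta^\top\ts|\le\sqrt\mu\,\|\ts\|S$. We may assume $S>0$. Using \eqref{eq:design}--\eqref{eq:selection} and dividing by $S$,
\begin{equation}\label{eq:scalar}
(1-\rho)S\le\sqrt b+\frac{\psi(S)}{2p}+\sqrt\mu\,\|\ts\|+\zeta .
\end{equation}
This settles $p=\infty$. For finite $p$, write $\Psi=\Psi_p(\epsilon,b)$ and $W=\sqrt{b+(1+1/p)\epsilon}$. By \eqref{eq:Psi},
\[
(2p+1)\Psi-2p\sqrt b=\frac{\sqrt b+(2p+1)W}{2(p+1)}\ge0.
\]
The square of this quantity exceeds $\Psi^2$ by $\frac p{p+1}(W^2-b)=\epsilon$. Therefore
\begin{equation}\label{eq:fixed}
\Psi=\sqrt b+\frac{\psi(\Psi)}{2p}.
\end{equation}
If $S\le\Psi$, the claim is immediate. Otherwise $\psi(S)\le\psi(\Psi)$, since $\psi$ is nonincreasing, and the claim follows from \eqref{eq:scalar} and \eqref{eq:fixed}.
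\end{proof}

\subsection{Proofs of Theorem~\ref{thm:offline} and Corollary~\ref{cor:budget}}

Apply Lemma~\ref{lem:master} with $\omega=\nu=1$. A median of the initial predictions satisfies $|e|\le Q$. Also $\mathsf V\le K\E[e^2]\le K(\sqrt B+\sqrt\epsilon)^2$. Hence $\zeta\le\rho(\sqrt B+\sqrt\epsilon)+Q\sqrt{L/n}$, which proves the first bound. The second follows by squaring and using \eqref{eq:Psi} and $\rho\le1/2$.

In the corollary, $1+d_\lambda\le K\le K_0$, so $n\ge16K_0L$. Then $KL/n\le1/16$, $Q^2L/n\le\epsilon/32$ and $\lambda\|\ts\|^2=\epsilon$. Substitute these, and $b\le B$, into the second bound. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}

\textbf{Part (i).} Let $s=\Psi_p(\epsilon,b)$, $a=\sqrt{\epsilon+s^2}$ and $\alpha=(a-s)/(2a)\in(0,1)$. Take $m=2$, $d=1$ and two types of user:
\begin{itemize}
\item with probability $\alpha$, $x=1$, $y=(s+a)x$ and $\pi=1$;
\item with probability $1-\alpha$, $x=-1$, $y=(s-a)x$ and $\pi=2$.
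\end{itemize}
Then $\ts=\E[xy]=s+(2\alpha-1)a=0$. Since $\Risk(s)=a^2$, the optimal risk is $a^2-s^2=\epsilon$. Initialize $\theta_1^0=s+a+\sqrt b$ and $\theta_2^0=s-a+\sqrt b$. Only learner~1 probes, with $T_1(x)=\{\pi(x)\}$. Then $\tilde y-y=\sqrt b\,x$, so the projected bias and the mean squared error both equal $b$. For $b=0$ this is the preference-aware scenario.

Suppose each user selects its preferred learner. The stationarity equations then have the unique solution $\tilde\theta_2=s-a$ and
\[
\tilde\theta_1=\frac{\alpha(s+a)+\frac pn\sum_qx_q\tilde y_q}{\alpha+p+p\lambda/2}\ \longrightarrow\ \frac{\alpha(s+a)+p\sqrt b}{\alpha+p}=s\quad\text{almost surely}.
\]
The last equality uses $\alpha a=\psi(s)/2=p(s-\sqrt b)$, from \eqref{eq:fixed}. At the limit, the two learners have losses $(a^2,4a^2)$ on the first type and $(a^2,0)$ on the second. So for large $n$ and small $\lambda$, quality-driven users strictly favor their preferred learner, and the point is stationary for every $\tau$. Its excess risk tends to $s^2$. For $\tau=1$ no other assignment of users is possible.

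\medskip\noindent
\textbf{Part (ii).} Let $d=2n$, let $x$ be uniform on the standard basis, and let $\ts=d^{-1/2}(1,\dots,1)$. Set $y=x^\top\ts\pm\sqrt\epsilon$ with an independent uniform sign. Take $m=2$, $\tau=1$, $\pi\equiv2$, $\theta_1^0=0$ and $\theta_2^0=\ts$, and let learner~1 probe learner~2. Here $w=0$, so \eqref{eq:stat} forces every unprobed coordinate of $\tilde\theta_1$ to vanish. There are at least $n$ such coordinates, and each contributes $d^{-2}$ to the excess risk. \qed

\section{Mutual Probing: Proof of Theorem~\ref{thm:mutual}}\label{app:mutual}

For both losses, the gradient with respect to the score has squared norm at most $4\ell$. This is an equality for squared loss. For cross-entropy with predicted probabilities $P$, it follows from $\|P-\mathbf e_y\|^2\le2(1-P_y)\le2\ell$. Consequently $\|\nabla\ell(z;\theta)\|^2\le4R^2\ell(z;\theta)$, and $\sqrt\ell$ is $1$-Lipschitz in the score.

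Fix a round with $a:=4R^2\eta_t\le1/6$. Let $\E_t$ denote expectation given the past, and drop the time index from the models and from $M^t$. Define $\bar\theta=\frac1m\sum_j\theta_j$ and
\[
V_t=\sum_j\|\theta_j-\ts\|^2,\qquad
\Lambda=\E_t\,\ell(z^t;\theta_M),\qquad
D=\sum_j\E_x\|(\theta_j-\bar\theta)x\|^2 .
\]

\noindent\emph{Step 1: from served loss to population risk.}
For every $i$ and every value of $M$, we have $\|(\theta_i-\theta_M)x\|^2\le2\sum_j\|(\theta_j-\bar\theta)x\|^2$. The Lipschitz property and Young's inequality give
\[
\ell(z;\theta_i)\le(1+2a)\,\ell(z;\theta_M)+\Bigl(1+\frac1{2a}\Bigr)\cdot2\sum_j\|(\theta_j-\bar\theta)x\|^2 .
\]
This holds pointwise, so the way $M$ is chosen plays no role. Taking expectations,
\begin{equation}\label{eq:transfer}
\max_i\Risk(\theta_i)\le(1+2a)(\Lambda+D/a).
\end{equation}

\noindent\emph{Step 2: the drift.}
Let $g_j=\frac1{2R^2}(\theta_j-\bar\theta)\tilde x_j\tilde x_j^\top$ be the probing step of learner $j$. Since $\sum_j\E_tg_j=0$,
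\[
\sum_j\E_t\langle g_j,\theta_j-\ts\rangle=\sum_j\E_t\langle g_j,\theta_j-\bar\theta\rangle=\frac D{2R^2},
\qquad\sum_j\E_t\|g_j\|^2\le\frac D{4R^2}.
\]
By convexity, $\E_t\langle\nabla\ell(z^t;\theta_M),\theta_M-\ts\rangle\ge\Lambda-\epsilon$. Expand $V_{t+1}$ and bound the squared length of each update by twice the sum of the squared lengths of its two parts. This gives
\begin{align*}
\E_tV_{t+1}&\le V_t-2\eta_t(\Lambda-\epsilon)-\frac D{R^2}+8R^2\eta_t^2\Lambda+\frac D{2R^2}\\
&\le V_t+2\eta_t\epsilon-2\eta_t(1-a)(\Lambda+D/a).
\end{align*}
By \eqref{eq:transfer} and $\frac{1-a}{1+2a}\ge1-3a\ge\frac12$,
\begin{equation}\label{eq:drift}
\E_tV_{t+1}\le V_t-\eta_t\max_i\Exc(\theta_i^t)+24R^2\epsilon\,\eta_t^2 .
\end{equation}

\noindent\emph{Step 3: conclusion.}
Under Assumption~\ref{ass:steps}, \eqref{eq:drift} holds for all large $t$. By Lemma~\ref{lem:RS}, almost surely $V_t$ converges and $\liminf_t\max_i\Exc(\theta_i^t)=0$. The iterates are thus bounded, and along some subsequence all $m$ models converge to the unique minimizer. So the limit of $V_t$ is zero, which proves (i).

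For (ii), sum \eqref{eq:drift} over $t<T$ and use convexity. The expected excess risk of the averaged iterate is at most $V_0/(\eta T)+24R^2\epsilon\eta$. Substitute $\eta$ and use $2\sqrt{24}<10$. \qed

\section{Imitation: Proofs}\label{app:imit}

\subsection{Proof of Lemma~\ref{lem:decouple}}

The history $\cF_q$ includes all earlier randomness, the peers' current models $\theta_j$, and the copies $c_j$. Condition on it and drop the index $q$. Let $\chi$ be the indicator that the user is loyal. Then $z,\chi,J,v$ are independent.

Let $j(z)$ be the smallest index minimizing $\ell(z;c_j)$, and put $c=c_{j(z)}$. By Assumption~\ref{ass:anti}, $\nabla\ell(z;c)\ne0$ almost surely. Define $\sigma=\sign(-\langle\nabla\ell(z;c),v\rangle)$ and
\[
s^\circ=\one\{J=j(z)\}\;\sigma\;\bigl(\chi\one\{\pi(z)=i\}+(1-\chi)\one\{\sigma=1\}\bigr).
\]

\noindent\textbf{Part (i).} Given $z$, the sign $\sigma$ is uniform, the event $\{J=j(z)\}$ has probability $1/(m-1)$, and these are independent of each other and of $\chi$. Thus
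\[
\Pr(s^\circ=1\mid z)=\frac{\tau\one\{\pi(z)=i\}+1-\tau}{2(m-1)},\qquad
\Pr(s^\circ=-1\mid z)=\frac{\tau\one\{\pi(z)=i\}}{2(m-1)}.
\]
Both moment statements follow. This law does not depend on $\cF_q$, and earlier pairs are $\cF_q$-measurable, so the pairs are i.i.d.

\medskip\noindent\textbf{Part (ii).} If $J\ne j(z)$ or $\chi=1$, then $s=s^\circ$ by definition. It remains to show that, outside an event of probability $\gamma$, the model $c+\delta v$ strictly beats all peers when $\sigma=1$, and strictly loses to one of them when $\sigma=-1$.

The loss is a strictly increasing function of
\[
\phi(\theta)=|y-x^\top\theta|\quad\text{(regression)},\qquad
\phi(\theta)=\log\sum_{k\ne y}e^{(\theta x)_k-(\theta x)_y}\quad\text{(classification)}.
\]
In classification, the gradient of $\phi$ in the score has norm between $1$ and $\sqrt2$, and its Hessian in the score has operator norm at most $1$. So in both cases $\phi$ is $2\|x\|$-Lipschitz, $\|\nabla\phi(c)\|\ge\|x\|$, and
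\[
\bigl|\phi(c+\delta v)-\phi(c)-\delta\langle\nabla\phi(c),v\rangle\bigr|\le\tfrac12\delta^2\|x\|^2 .
\]
In regression we require $\phi(c)>R\delta$ here, which makes the left side zero. By a union bound over the copies, this requirement fails with probability at most $(m-1)\varphi R\delta$.

For any fixed unit vector $u$, a uniform point $v$ on the sphere in dimension $Cd$ satisfies $\Pr(|\langle u,v\rangle|\le t)\le t\sqrt{Cd}$. Take $u=\nabla\phi(c)/\|\nabla\phi(c)\|$ and $t=2\varsigma/\delta+R\delta$. Outside an event of total probability at most $\gamma$,
\[
\sigma\bigl(\phi(c)-\phi(c+\delta v)\bigr)\ge\delta\|x\|\,|\langle u,v\rangle|-\tfrac12\delta^2\|x\|^2>2\varsigma\|x\|.
\]
If $\sigma=1$, then $\phi(c+\delta v)<\phi(c_j)-2\varsigma\|x\|\le\phi(\theta_j)$ for every peer $j$. If $\sigma=-1$, then $\phi(c+\delta v)>\phi(c)+2\varsigma\|x\|\ge\phi(\theta_{j(z)})$. \qed

\subsection{Proof of Theorem~\ref{thm:imit}}

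Let $\Delta_q=\vartheta_q-\ts$ and $V_q=\|\Delta_q\|^2$. By Assumption~\ref{ass:bounded}, there is a constant $A$ with $\|\nabla\ell(z;\theta)\|\le A(1+\|\theta-\ts\|)$ for all $\theta$. Lemma~\ref{lem:decouple} gives
\[
\E\bigl[s_q\langle\nabla\ell(z_q;\vartheta_q),\Delta_q\rangle\mid\cF_q\bigr]\ge c_0\langle\nabla\Risk(\vartheta_q),\Delta_q\rangle-2A\gamma_q(1+\|\Delta_q\|)\|\Delta_q\|.
\]
By convexity, $\langle\nabla\Risk(\vartheta_q),\Delta_q\rangle\ge\Exc(\vartheta_q)$. Hence, for a constant $A'$,
\[
\E[V_{q+1}\mid\cF_q]\le V_q-2c_0\eta_q\Exc(\vartheta_q)+A'(\eta_q\gamma_q+\eta_q^2)(1+V_q).
\]
Since $c_0>0$, Lemma~\ref{lem:RS} shows that almost surely $V_q$ converges and $\liminf_q\Exc(\vartheta_q)=0$. Some subsequence of the bounded iterates therefore converges to $\ts$, and so $V_q\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

With probability at least $1-\sum_{q\le n}\gamma_q$, we have $s_q=s_q^\circ$ for all $q\le n$. By a union bound, it suffices to prove the claim with probability $1-\kappa$ for the weights $\omega_q=s_q^\circ/c_0$.

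These weights satisfy the hypotheses of Lemma~\ref{lem:master} with $\nu=1/((m-1)c_0^2)$. The moment conditions come from Lemma~\ref{lem:decouple}, and $|\omega_q|\le1/c_0\le\nu$. Also $n/\nu=N$. Since $\tilde y=y$, we have $b=0$. We may take $Q=Y_{\max}+R\|\ts\|$, and then $\mathsf V\le Q^2d_\lambda$. By Cauchy--Schwarz, $\zeta^2\le\frac94Q^2(1+d_\lambda)\iota/N$. As $\rho\le1/2$,
\[
\Exc(\hat\theta)\le12\Bigl(\frac{\epsilon}{4p(p+1)}+\frac\lambda2\|\ts\|^2+\zeta^2\Bigr),
\]
which gives the stated bound. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

We attain each of the three bounds separately. The learner picks the smallest, which depends only on $d$, $N$ and $\kappa$. The output $0$ has excess risk at most $1$. For the other two bounds we use Theorem~\ref{thm:rate} with $p=\infty$ and $\lambda=2\mu$. Note that $K\le2/\mu$ when $\mu\le1$.

Let $\mu=96d\iota/N$. If $\mu>1$, the output $0$ already has excess risk $O(d\iota/N)$. Otherwise $L\le\iota+\log(2+2d)\le3d\iota$, so $16KL\le N$. Using $d_\lambda\le d$, the excess risk is $O(d\iota/N)$.

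Next let $\mu=1/u$ with $u=\sqrt{N/\iota}$. If $u<300$, the output $0$ has excess risk $O(1/u)$. Otherwise $L\le\iota(1+\log4u)$, so $16KL\le32u\iota(1+\log4u)\le u^2\iota=N$. Using $1+d_\lambda\le2u$, the excess risk is $O(1/u)$. \qed

\section{Lower Bound: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use Assouad's method. We first let each user's preference be random, and make it deterministic in the last step.

\medskip\noindent\emph{Step 1: the instances.}
Set
\[
k=\min\bigl\{d,\max\{1,\lceil\sqrt N\rceil\}\bigr\},\qquad
\beta^2=\min\Bigl\{\frac14,\frac k{512N}\Bigr\}\ge2^{-9}\min\Bigl\{1,\frac dN,\frac1{\sqrt N}\Bigr\},
\]
with $\beta>0$. For $u\in\{\pm1\}^k$, let $x=\mathbf e_a$ with $a$ uniform on $[k]$. Given $a$, let $y$ have density
\[
\varrho_u(a,y)=\tfrac12(1+\beta u_a\sign y)\in[\tfrac14,\tfrac34]\qquad\text{on }[-1,1].
\]
Assumption~\ref{ass:anti} holds with $\varphi=3/2$. A minimizer is given by $\ts_a=\beta u_a/2$ for $a\le k$, and zero elsewhere. Its squared norm $k\beta^2/4$ is at most $1$, because either $k=1$ or $k\le2\sqrt N$.

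The learner is $i=m$. Peer $j\in[m-1]$ has all coordinates equal to $-1+2j/m$, and ties go to a peer. A user $(a,y)$ prefers the learner with probability $1/(4\varrho_u(a,y))$, and otherwise prefers peer~1. The learner's loyal traffic thus has the same law for every $u$.

\medskip\noindent\emph{Step 2: information per round.}
Fix the deployed model, and let $I_a\subseteq[-1,1]$ be the set of labels on which it strictly beats all peers at $x=\mathbf e_a$. This set is an interval containing no peer prediction, so its length is at most $2/m\le1$. The learner either observes a pair $(a,y)$, with density
\[
f_u(a,y)=\frac1k\Bigl(\frac\tau4+(1-\tau)\varrho_u(a,y)\one\{y\in I_a\}\Bigr),
\]
or observes nothing, which has probability at least $\tau/2+(1-\tau)/4\ge1/4$.

Let $u'$ differ from $u$ only in coordinate $a$. The two densities differ only on $\{a\}\times I_a$. There they differ by $(1-\tau)\beta/k$, and both are at least $1/(4k)$. The probabilities of observing nothing differ by at most $2(1-\tau)\beta/(mk)$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, one round contributes at most
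\[
\frac2m\cdot4k\cdot\frac{(1-\tau)^2\beta^2}{k^2}+4\cdot\frac{4(1-\tau)^2\beta^2}{m^2k^2}\le\frac{16(1-\tau)^2\beta^2}{mk}.
\]
This holds for every deployed model. By the chain rule, the divergence between the two full transcripts is at most $64N\beta^2/k\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

\medskip\noindent\emph{Step 3: from testing to risk.}
Draw $u$ uniformly, and let $F$ be the fraction of coordinates $a\le k$ with $u_a\hat\theta_a\le0$. Step~2 gives $\E F\ge\frac12(1-\frac14)=\frac38$. Since $F\le1$, it follows that $\Pr(F\ge1/8)\ge2/7$. On this event,
\[
\Exc(\hat\theta)=\frac1k\sum_{a\le k}\Bigl(\hat\theta_a-\frac{\beta u_a}2\Bigr)^2\ge\frac{\beta^2F}4\ge\frac{\beta^2}{32}\ge2^{-14}\min\Bigl\{1,\frac dN,\frac1{\sqrt N}\Bigr\}.
\]

\medskip\noindent\emph{Step 4: deterministic preferences.}
For each $a$, split $[-1,1]$ into $2G$ equal cells. Up to endpoints, $\varrho_u$ is constant on each cell. Before the first round, draw one preference per cell, independently and with the probabilities of Step~1. This defines a function $\pi$.

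The resulting experiment can be coupled with the previous one so that they agree unless two of the $n$ users fall in the same cell. That has probability at most $n^2/G$, which is at most $1/28$ for large $G$. So the bound of Step~3 holds with probability at least $2/7-1/28=1/4$ on average over $(u,\pi)$, and hence for some fixed pair $(u,\pi)$. \qed

\end{document}
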